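# A Strict Descent Proof of Termination for Policy Iteration with Monotone Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsekas (2010) showed that approximate policy iteration terminates for a discounted problem with finitely many states and controls, provided the approximation mapping is monotone and independent of the policy, and each policy evaluation iteration converges to a unique fixed point. We give a simpler proof under the same assumptions. The earlier argument follows the approximate cost vectors, which decrease only weakly, and must analyze the case where two of them coincide. We follow their Bellman backups, which decrease strictly. One chain of implications supplies both the induction and the strict decrease, and no equality case arises. The same proof allows partial policy improvement and a weaker form of monotonicity.**

## I. Introduction

This paper concerns the termination of approximate policy iteration in discounted dynamic programming (DP) with finitely many states and controls. The method replaces the cost vector of a policy $\mu$ by a vector $V_\mu$ that lies in a given subspace and solves

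$$V_\mu=MT_\mu V_\mu, \tag{1}$$

where $T_\mu$ is the Bellman mapping of $\mu$, and $M$ maps into the subspace. The next policy is obtained by one-step lookahead from $V_\mu$. In general the policies may cycle (see Bertsekas and Tsitsiklis [BeT96], Section 6.4, and the survey [Ber11]). The main theorem of Bertsekas [Ber10], Prop. 1, rules out cycling when $M$ is monotone and, for each $\mu$, iteration of $MT_\mu$ converges to its unique fixed point.

The proof in [Ber10] adapts the policy improvement argument of Howard [How60], and is the simplest earlier proof that we know. It shows that the vectors $V_\mu$ are nonincreasing, infers that two consecutive ones coincide, and deduces termination from this equality. Sargent and Stachurski [SaS25] prove finite convergence in an order-theoretic framework that includes monotone approximation (their Section 3.5 and Theorem 5.4). Their development also contains a monotone iteration step and an equality case [Example 2.1 and Lemma 6.1(L1)]. The monotone iteration step appears again in Peng, Stachurski, and Yang [PSY26], Lemma 2.2.

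Our purpose is to simplify the argument by following $T_\mu V_\mu$ in place of $V_\mu$. This vector is a fixed point of the reversed composition $T_\mu M$, and such rearrangements are well known. Gordon [Gor95] interpreted value iteration with averaging approximations as exact value iteration for another problem. Barreto, Pineau, and Precup [BPP14] exchanged stochastic factors to obtain a terminating policy iteration method. Ma and Stachurski [MaS19], Prop. 2.3, related the fixed points of rearranged policy mappings. We claim neither this device nor the principle of strict improvement. Our contribution is a direct four-sentence proof of the full theorem, in which $M$ may be nonlinear or discontinuous and $MT_\mu$ need not be a contraction.

Section II defines the method. Section III gives two examples that show what a proof must deal with. Section IV proves the theorem and compares the proof with the earlier one.

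## II. Approximate Policy Iteration

The states are $1,\ldots,n$, and state $i$ has a finite nonempty control set $U(i)$. A policy $\mu$ selects a control $\mu(i)\in U(i)$ at each state, so there are finitely many policies. Given transition probabilities $p_{ij}(u)$, costs $g(i,u,j)$, and a discount factor $\alpha\in(0,1)$, define for $V\in\Re^n$

$$(T_\mu V)(i)=\sum_{j=1}^n p_{ij}\big(\mu(i)\big)\big(g(i,\mu(i),j)+\alpha V(j)\big),\qquad (TV)(i)=\min_\mu\,(T_\mu V)(i).$$

Since $(T_\mu V)(i)$ depends on $\mu$ only through $\mu(i)$, some policy attains all $n$ minima at once.

Vector inequalities are componentwise. A mapping $F$ is *monotone* if $x\le y$ implies $Fx\le Fy$. Each $T_\mu$ is monotone because the probabilities are nonnegative. We write

$$x\prec y\quad\text{if}\quad x\le y\ \text{ and }\ x\ne y.$$

This relation is transitive, and $x\le y\prec z$ implies $x\prec z$.

Let $S=\{\Phi r\mid r\in\Re^s\}$, where $\Phi$ is an $n\times s$ matrix, and let $M:\Re^n\to S$ be a mapping that does not depend on the policy. An iteration of the method starts with a policy $\mu$ and computes the solution $V_\mu=\Phi r_\mu$ of Eq. (1). The method terminates if

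$$T_\mu V_\mu=TV_\mu. \tag{2}$$

Otherwise it passes to any policy $\nu$ such that

$$T_\nu V_\mu=TV_\mu. \tag{3}$$

## III. Policy Oscillations and Stalling

Neither monotonicity of $M$ nor convergence of the evaluation iteration prevents oscillation by itself, so a proof must draw on both.

*Example 1:* Let $n=2$, $\alpha=1/2$, and $\Phi=(1,0)'$, where a prime denotes transposition. State 2 is absorbing and cost-free. At state 1, policy $\mu$ moves to state 2 at cost $0$, while policy $\nu$ stays at cost $-1/2$. Thus

$$T_\mu(\Phi r)=0,\qquad T_\nu(\Phi r)=\Phi\,\frac{r-1}{2}.$$

Let $My=\Phi\,m\big(y(1)\big)$, where $m(0)=0$ and $m(1/2)=2$. Then $r_\mu=0$ and $r_\nu=2$ solve Eq. (1). With these evaluations each policy is strictly improved by the other, so the method alternates forever.

If $m(t)=4t$, then $M$ is monotone and the solutions are unique, but the evaluation iteration for $\nu$, $r_{k+1}=2r_k-2$, diverges unless $r_0=2$. If instead $m(t)=2$ for all $t\ne0$, then both evaluation iterations reach their unique fixed points within two steps, but $M$ is not monotone.

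Even when both properties hold, $V_\mu$ can stall, because $M$ may discard the improvement. This is the source of the equality case in the earlier proof.

*Example 2:* Let $n=3$, and let every transition lead to state 1. State 1 has a single control, of cost $0$. States 2 and 3 each have controls $u\in\{0,1\}$, of cost $u$. Let $\Phi=(1,1,1)'$ and $My=\Phi\,y(1)$. Then $M$ is monotone and $MT_\mu(\Phi r)=\alpha\Phi r$, so for every policy

$$V_\mu=0,\qquad T_\mu V_\mu=\big(0,\mu(2),\mu(3)\big)'.$$

Only the policy with $\mu(2)=\mu(3)=0$ passes the test (2). When the method moves to it from another policy, $V_\mu$ is unchanged, whereas $T_\mu V_\mu$ decreases.

## IV. Proof of Policy Convergence

The conditions are those of [Ber10]:

(a) $M$ is monotone.

(b) For every $\mu$, Eq. (1) has exactly one solution $V_\mu\in S$.

(c) For every $\mu$ and $V\in S$, we have $(MT_\mu)^kV\to V_\mu$ as $k\to\infty$.

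**Proposition 1.** *Under conditions (a)-(c), the method of Section II terminates after finitely many iterations, for any initial policy and any resolution of ties in Eq. (3).*

*Proof:* If the method passes from $\mu$ to $\nu$, then $\mu$ has failed the test (2), so $T_\nu V_\mu=TV_\mu\prec T_\mu V_\mu$. Since $T_\nu$ and $M$ are monotone and $MT_\mu V_\mu=V_\mu$,

$$V\le V_\mu\quad\Longrightarrow\quad T_\nu V\prec T_\mu V_\mu\quad\Longrightarrow\quad MT_\nu V\le V_\mu. \tag{4}$$

Thus all the iterates $(MT_\nu)^kV_\mu$ are $\le V_\mu$, and so is their limit, which by (c) is $V_\nu$. Setting $V=V_\nu$ in (4) gives $T_\nu V_\nu\prec T_\mu V_\mu$, so none of the finitely many policies can recur. $\square$

For comparison, the proof in [Ber10] has four steps:

1. Equation (3) and condition (a) give $MT_\nu V_\mu\le V_\mu$.
2. By a second use of (a), $MT_\nu$ is monotone, so iteration and passage to the limit give $V_\nu\le V_\mu$.
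3. By finiteness, $V_\nu=V_\mu$ at some iteration.
4. By a second use of Eq. (3), this equality implies that $\nu$ passes the test (2).

In the new proof, (4) replaces both Step 1 and the monotonicity claim of Step 2, since the induction starts from the trivial inequality $V_\mu\le V_\mu$. A substitution in the same line gives strict descent, so there is no equality to find or analyze. Condition (a) and Eq. (3) are each used once. The passage to the limit and the appeal to finiteness remain.

The earlier proof is already short, so the saving is mainly in logical steps rather than in length. To see that the omitted steps are not being used implicitly, we note that the new proof applies unchanged where they are false. Consider the following consequence of (a), which involves one reference point per policy:

(a′) For every $\mu$ and $y\in\Re^n$, if $y\le T_\mu V_\mu$ then $My\le V_\mu$.

Consider also, in place of Eq. (3), the partial improvement rule

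$$T_\nu V_\mu\prec T_\mu V_\mu. \tag{5}$$

Such a $\nu$ exists exactly when $\mu$ fails the test (2). It can be obtained, for example, by improving the control at a single state.

**Proposition 2.** *Under conditions (a′), (b), and (c), the method of Section II terminates after finitely many iterations, even if Eq. (3) is replaced by any choice of $\nu$ satisfying Eq. (5).*

*Proof:* The first implication in (4) follows from Eq. (5) and the monotonicity of $T_\nu$, and the second follows from (a′). The rest of the proof of Prop. 1 is unchanged. $\square$

Step 4 is false in this setting. In Example 2, changing the controls at states 2 and 3 from $(1,1)$ to $(0,1)$ satisfies Eq. (5) and gives $V_\nu=V_\mu$, yet $\nu$ fails the test. The monotonicity claim of Step 2 can also be false.

*Example 3:* Let $n=1$, $S=\Re$, and

$$T_\mu V=3+V/2,\qquad T_\nu V=V/2,\qquad My=\max\{-|y|,\ y-2\}.$$

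Since $M$ is nonexpansive, $MT_\mu$ and $MT_\nu$ are contractions, so (b) and (c) hold, with $V_\mu=2$ and $V_\nu=0$. Condition (a′) holds because $My\le2$ for $y\le4$, and $My\le0$ for $y\le0$. The iterates $(MT_\nu)^kV_\mu$ are $2,-1,-1/2,-1/4,\ldots$. They fall and then rise, so $MT_\nu$ is not monotone, but they remain $\le V_\mu$, as (4) asserts.

Finally, the decreasing vector has a familiar meaning in the case of aggregation, where $M=\Phi D$ and the rows of $\Phi$ and $D$ are probability distributions. Here $M$ is a stochastic matrix and each $MT_\mu$ is a sup-norm contraction, so (a)-(c) hold. Writing $T_\mu V=g_\mu+\alpha P_\mu V$, we see that $y=T_\mu V_\mu$ solves

$$y=g_\mu+\alpha P_\mu My.$$

It is therefore the exact cost of $\mu$ in a problem with transition matrices $P_\mu M$, in the spirit of [Gor95], and its strict decrease is Howard's improvement theorem for that problem. The implications (4) give the same conclusion for general $M$ without constructing an auxiliary problem.

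## V. Conclusions

We have proved the termination theorem of [Ber10], under its original conditions (a)-(c), by showing that $T_\mu V_\mu$ decreases strictly at every change of policy. This vector is the left-hand side of the termination test, so it registers every failure of the test, including those that $M$ erases. The proof has no equality case, and it extends to partial improvement and to the weaker condition (a′).
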